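# How Many Compliance Types Can an Instrumental Variable Study Certify?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observed distribution *certifies* a compliance type if every compatible distribution over counterfactuals gives that type positive probability. Consider a randomized instrument with $K\ge2$ levels, a binary treatment and an outcome with $N\ge2$ levels, assuming exclusion but not monotonicity. We show that one distribution certifies at most $\min\{2^K-1,\ K(2N-1)+1,\ 2N^2\}$ types, and that this bound is asymptotically exact as $\min\{K,N\}\to\infty$. For a binary outcome the maximum is 3 when $K=2$, 6 when $K=3$, and 8 for every $K\ge4$.

## 1 Introduction

[Richardson and Robins 2010] described the distributions over compliance types that are compatible with data from the binary instrumental variable (IV) model, and bounded the average causal effect (ACE) within each type. Their description shows that the outcome can prove that Defiers exist. Their Proposition 2 shows that no data can prove that Always Takers and Never Takers both exist. So at most three of the four types can be shown to be present. An instrument with $K$ levels has $2^K$ types. How many of these can a single distribution show to be present?

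For a binary instrument, bounds on the shares of the types and on their effects were developed further by [Huber, Laffers, and Mellace 2017; Noack 2021; Tian et al. 2026]. For general $K$, [Song et al. 2024] characterize the compatible distributions of the potential outcomes, and [Miranda 2026] uses the outcome to bound the shares of groups of types from above. [Bai et al. 2024] reduce inference about any given stratum to a linear system. Point identification is usually obtained by excluding most types in advance, as in [Heckman and Pinto 2018]. To our knowledge, none of this work determines how many types can have informative bounds when none is excluded.

In this paper we answer the question for a binary treatment and an outcome with $N$ levels. First we show that the largest number of certified types is asymptotic to
$$\min\{2^K,\ 2KN,\ 2N^2\}$$
as $K$ and $N$ both grow, at any relative rate. The first term counts types and the second counts observed parameters. The third is a ceiling that additional arms cannot raise. Second we show that a distribution over compliance types is point identified by some outcome if and only if it lacks Always Takers or lacks Never Takers. In the worst case this takes $(1+o(1))2^{K-1}/K$ outcome levels. Third we solve the problem exactly for binary outcomes. There, for almost every distribution in the model, the ACE bounds are $[-1,1]$ for all but at most eight types. Finally, for three or more treatments, we settle the cases of many arms and of many outcome levels.

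## 2 Background

We consider three variables:

- $Z\in[K]=\{1,\dots,K\}$ is the instrument, whose values we call *arms*;
- $X\in\{0,1\}$ is the treatment (until §7);
- $Y$ is the outcome, with values in a set of size $N$.

Throughout, $K,N\ge2$. A patient has a *compliance type* $t=(X_1,\dots,X_K)$, listing the treatment taken in each arm. The constant types $1\cdots1$ and $0\cdots0$ are the Always Takers (AT) and Never Takers (NT). Under the exclusion restriction a patient also has a *response type* $r=\langle Y_0,Y_1\rangle$, whose value we write as $\langle a,b\rangle$.

We assume that $Z$ is independent of $\langle t,r\rangle$. A distribution $\pi$ of $\langle t,r\rangle$ then generates the observed distribution
$$p(x,y\mid z)=\pi(X_z=x,\ Y_x=y).\tag{1}$$
Let $\mathcal M$ be the polytope of distributions of this form. For $p\in\mathcal M$, let $\mathcal C(p)$ be the set of $\pi$ satisfying (1). We write $\pi_X$ for the margin of $\pi$ on compliance types.

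We say that $p$ *certifies* $t$ if $\pi(t)>0$ for every $\pi\in\mathcal C(p)$. Since $\mathcal C(p)$ is compact, this means that the sharp lower bound on the share of $t$ is positive. Our object of study is
$$F(K,N)=\max_{p\in\mathcal M}\ \#\{t: p\text{ certifies }t\}.$$
All statements concern population distributions. We use $d$ for Hamming distance, and begin with three general tools.

### 2.1 Points that fixed margins cannot avoid

Let $q_1,\dots,q_K$ be distributions on a set of size $M\ge2$. Call a vector $t$ *unavoidable* if it has positive probability under every joint distribution with these margins.

**Lemma 1** *Two distinct unavoidable vectors differ in exactly one coordinate. Hence there are at most $M$ of them.*

*Proof:* Put $e(t)=\sum_z(1-q_z(t_z))$. Suppose $e(t)\ge1$. Arcs of lengths $1-q_z(t_z)$, laid end to end, cover a circle of circumference one. Draw a uniform point on the circle, and let coordinate $z$ differ from $t_z$ exactly on arc $z$, subdividing that arc to obtain the margin $q_z$. This joint distribution avoids $t$. (This is the familiar sharpness of the bound of [Fréchet 1935].)

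Thus unavoidable vectors have $e<1$. Each coordinate in which $t$ and $t'$ differ contributes at least one to $e(t)+e(t')$, so $d(t,t')<2$. Vectors that are pairwise at distance one must all differ in the same coordinate. □

In particular, for a binary treatment, $p(x\mid z)$ alone certifies at most two types.

### 2.2 Anchored outcomes

Say that $Y_x$ is *anchored* under $\pi$ if, for each $y$, there is an arm $z(y)$ in which all patients with $Y_x=y$ take $x$. Here and below, statements about all patients are meant almost surely.

**Lemma 2** *Let $\pi,\pi'\in\mathcal C(p)$, with $Y_x$ anchored under $\pi$. Then for every $z$ the pair $\langle Y_x,\mathbf 1\{X_z=x\}\rangle$ has the same law under $\pi$ and $\pi'$.*

*Proof:* We have $\pi'(Y_x=y)\ge p(x,y\mid z(y))=\pi(Y_x=y)$. Both sides sum to one over $y$, so equality holds. Together with (1), this determines the law of each pair. □

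Consequently, if under $\pi$ the value of an anchored $Y_x$ determines whether $x$ is taken in some arm, the same rule holds under $\pi'$.

### 2.3 Covering the cube

Let $C_n\subseteq\{0,1\}^n$ be a smallest set such that every point is within distance one of $C_n$. Write $\kappa(n)=|C_n|$, with $\kappa(0)=1$. We use the theorem of [Kabatiansky and Panchenko 1988] that
$$\kappa(n)\sim 2^n/n\qquad(n\to\infty).\tag{2}$$
For each $u\in\{0,1\}^n$ fix a nearest point $c(u)\in C_n$.

## 3 Upper bounds on the number of certified types

The first obstruction extends Proposition 2 of [Richardson and Robins 2010].

**Proposition 3** *Let $\pi\in\mathcal C(p)$ and $\epsilon=\min\{\pi(\mathrm{AT}),\pi(\mathrm{NT})\}$. There is $\pi'\in\mathcal C(p)$ in which both shares are smaller by $\epsilon$. Hence AT and NT are never both certified.*

*Proof:* Suppose $\epsilon>0$. Let $\nu_1$ be the law of $Y_1$ among Always Takers, and $\nu_0$ the law of $Y_0$ among Never Takers. Remove mass $\epsilon$ proportionally from each group. Give mass $\epsilon$ to a non-constant type and mass $\epsilon$ to its complement, both with response law $\nu_0\times\nu_1$. In every arm exactly one of the two new groups is treated, so (1) is unchanged. □

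The second obstruction uses the fact that, given the response type, the arms may be coupled freely. This fact also underlies the results of [Richardson and Robins 2014; Song et al. 2024].

**Proposition 4** *Let $R$ be a set of response types, and fix $\pi\in\mathcal C(p)$. Suppose that $\pi'(t,\ r\in R)>0$ for every $\pi'\in\mathcal C(p)$. Then for some $r\in R$ with $\pi(r)>0$, the type $t$ is unavoidable for the margins $\pi(X_z=\cdot\mid r)$. Hence at most $2|R|$ types satisfy the hypothesis.*

*Proof:* Equation (1) depends on $\pi$ only through the probabilities $\pi(r)$ and these margins. If $t$ were avoidable for each such $r$, we could replace each $\pi(\cdot\mid r)$ by a distribution with the same margins that avoids $t$. This contradicts the hypothesis. The count follows from Lemma 1. □

**Theorem 5** $\ F(K,N)\le U(K,N)\equiv\min\{2^K-1,\ K(2N-1)+1,\ 2N^2\}$.

*Proof:* The first bound is Proposition 3. The third is Proposition 4 with $R$ the set of all response types. For the second, $\mathcal M$ lies in an affine space of dimension $K(2N-1)$. By Carathéodory's theorem, some $\pi\in\mathcal C(p)$ has at most $K(2N-1)+1$ support points. □

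## 4 Distributions that certify many types

Our main result is that, to first order, there are no other obstructions.

**Theorem 6** $\ F(K,N)/U(K,N)\to1$ *as* $\min\{K,N\}\to\infty$.

The constructions proceed in three steps:

1. With many arms, we attain $2N^2$ exactly.
2. With fewer arms, we make almost every arm determine almost $2N$ probabilities.
3. With many outcome levels, we use (2) to obtain almost $K$ types from each value of $Y_0$ and each value of $Y_1$.

In each step we specify $\pi$, let $p$ be the distribution it generates, and let $\pi'$ be an arbitrary member of $\mathcal C(p)$. Nobody is treated in any arm that we leave unspecified. We label the outcome values by $[N]$ where convenient.

### 4.1 Many arms

**Proposition 7** *If $K\ge2N+\lceil\log_2N\rceil$, there is $p$ such that $\mathcal C(p)=\{\pi\}$, where $\pi$ has $2N^2$ compliance types, two for each response type. Hence $F(K,N)=2N^2$.*

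*Proof:* Let $\langle a,b\rangle$ be uniform on $[N]^2$, and let $\xi\in\{0,1\}$ be an independent fair coin. For each $i\in[N]$ use a *row arm* with $X=\mathbf 1\{a=i\}$ and a *coin arm* with $X=\xi\,\mathbf 1\{a=i\}$. In $\lceil\log_2N\rceil$ further arms let the treatments be the binary digits of $b-1$. Distinct triples $\langle a,b,\xi\rangle$ give distinct compliance types.

The row arms anchor $Y_0$. By Lemma 2, under $\pi'$ the row arms follow their rules, and coin arm $i$ treats only patients with $a=i$. In row arm $i$, therefore, $p(1,b\mid z)=\pi'(\langle i,b\rangle)$. In coin arm $i$, $p(1,b\mid z)$ is the mass of patients with response type $\langle i,b\rangle$ who are treated there.

The law of $Y_1$ is now determined. In a digit arm $p(1,b\mid z)$ equals either $0$ or $\pi'(Y_1=b)$, so these arms also follow their rules. Hence $\pi'=\pi$. □

### 4.2 Using both potential outcomes in each arm

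A row arm determines only $N$ probabilities. We can nearly double this by treating a row and a column of response types together.

**Proposition 8** *Let $2\le g\le n\le N$ be integers with $K\ge n+g+3+2\lceil\log_2N\rceil$. Then*
$$F(K,N)\ge2n\,(N-\lceil n/g\rceil).$$

*Proof:* Split $[n]$ into $g$ blocks of size at most $\lceil n/g\rceil$. Let $[N]\setminus[n]$ be one further block, possibly empty. Draw $\langle a,b\rangle$ uniformly from the pairs whose entries lie in different blocks, and let $\xi$ be an independent fair coin. Use the following arms:

- one in which everybody is treated, and one in which nobody is;
- $2\lceil\log_2N\rceil$ arms giving the binary digits of $a-1$ and $b-1$;
- for each block $B$, an arm with $X=\mathbf 1\{a\in B\}$;
- for each $i\in[n]$, a *cross arm* $z_i$ with
$$X_{z_i}=\begin{cases}1&\text{if }a=i,\text{ or if }b=i\text{ and }a>n,\\ \xi&\text{if }b=i\text{ and }a\le n,\\ 0&\text{otherwise.}\end{cases}$$

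Response types with $a,b\le n$ have two compliance types each, and the others have one. The digit arms make all these types distinct. Their number is at least $2n(n-\lceil n/g\rceil)+2n(N-n)$, which is the stated bound. It remains to show that $\pi'=\pi$.

Both outcomes are anchored, so every pair $\langle Y_x,X_z\rangle$ has the same law under $\pi$ and $\pi'$. In particular, all arms other than the cross arms follow their rules under $\pi'$. In the arm for block $B$ no treated patient has $b\in B$. So $a$ and $b$ lie in different blocks under $\pi'$ as well.

Consider arm $z_i$ under $\pi'$. All patients with $a=i$ are treated and have $b\ne i$. Their mass is
$$\pi(Y_0=i)=\pi(X_{z_i}=1,\ Y_1\ne i)=\pi'(X_{z_i}=1,\ Y_1\ne i).$$
Hence every other treated patient has $b=i$. It follows that, for $a,b\ne i$,
$$\pi'(\langle i,b\rangle)=\pi'(X_{z_i}=1,\ Y_1=b),\qquad \pi'(\langle a,i\rangle,\ X_{z_i}=1)=\pi'(X_{z_i}=1,\ Y_0=a).\tag{3}$$
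The same identities hold for $\pi$, with the same right-hand sides.

The first identity shows that $\pi'(\langle a,b\rangle)=\pi(\langle a,b\rangle)$ when $a\le n$. The second shows that $\pi'(\langle a,b\rangle)\ge\pi(\langle a,b\rangle)$ when $a>n\ge b$, and equality follows because both distributions have mass one. Given $\langle a,b\rangle$, the only treatment not yet determined is that in arm $z_b$, when $b\le n$. Its law is fixed by (3). □

### 4.3 Many outcome levels

When $N$ is exponential in $K$, we cannot spare arms for digits. Instead we let the two potential outcomes carry complementary information about the compliance type.

Put $k=\lceil2\log_2K\rceil$. Write each non-constant type as $t=(\theta,u,v)$, where:

- $\theta$ is the shortest non-constant initial segment of $t$;
- $v$ consists of the last $\min\{k,K-|\theta|\}$ coordinates;
- $u$ consists of the remaining $n=\max\{0,K-|\theta|-k\}$ coordinates.

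A *tile* is the set of types sharing $\theta$ and $c(u)$. Divide the non-constant types into two *halves* according to $t_1$. Each half has one segment $\theta$ of each length $2,\dots,K$. By (2), the number of tiles in each half is
$$T=\sum_{j=2}^K\kappa(\max\{0,K-j-k\})\sim\frac{2^{K-1-k}}{K}.\tag{4}$$

**Lemma 9** *Suppose that $\pi_X$ has no Never Takers, and that its non-constant types lie in at most $m$ tiles of each half. If $N\ge m(2^k+K)+1$, there is $p\in\mathcal M$ such that every member of $\mathcal C(p)$ has margin $\pi_X$.*

*Proof:* Give each non-constant type a *coarse label* $\langle\theta,u\rangle$ and a *fine label* $\langle\theta,c(u),v\rangle$. If $t_1=1$, let $Y_0$ be the coarse label and $Y_1$ the fine label. If $t_1=0$, reverse these roles. Give Always Takers a new value $*$ for both outcomes. A tile uses at most $K$ coarse labels and $2^k$ fine labels, so each potential outcome can be coded in $[N]$.

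Every $\theta$ contains a one, so $Y_1$ is anchored. Under $\pi'$, therefore, the patients with $Y_1=*$ are Always Takers and have mass $\pi(\mathrm{AT})$. They make the same contribution to (1) under both distributions. We may remove them and renormalize, there being nothing to prove if their mass is one. Every $\theta$ also contains a zero, so both outcomes are now anchored.

By Lemma 2, under $\pi'$ each label still gives correctly those coordinates of the type that it names. Both labels of a patient thus have the same $\theta$. A patient of type $(\theta,u,v)$ has coarse label $\langle\theta,u\rangle$ and fine label $\langle\theta,c,v\rangle$, for some $c\in C_n$.

Now consider
$$\Delta=\mathrm E\,d(u,c)-\mathrm E\,d(u,C_n).$$
The first expectation is a sum of probabilities, each involving one fine label and one arm. The second depends only on the law of the coarse labels. By Lemma 2, $\Delta$ has the same value under $\pi'$ as under $\pi$, namely zero. Since $d(u,c)\ge d(u,C_n)$ always, it follows that under $\pi'$
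$$d(u,c)=d(u,C_n)\le1.$$

Fix a fine label $\langle\theta,c,v\rangle$ and an arm $z$ belonging to the segment $u$. Among patients with this label, $u$ is $c$ with coordinate $z$ reversed if and only if $X_z\ne c_z$. The mass of this event is determined by Lemma 2. The remaining patients with this label have $u=c$. Hence $\pi'_X=\pi_X$. □

*Proof of Theorem 6:* By Theorem 5 only a lower bound is needed.

Suppose first that $N<K^3$. Put $L=\min\{K,N\}$, $g=\lceil\sqrt L\rceil$ and
$$n=\min\{N,\ K-g-3-2\lceil\log_2N\rceil\}.$$
Then $n\sim L$ and $\lceil n/g\rceil=o(N)$. Proposition 8 gives $F\ge(1-o(1))\,2NL$, and $2NL\ge U$.

Suppose now that $N\ge K^3$. Put $m=\min\{T,\lfloor(N-1)/(2^k+K)\rfloor\}$. Since $K^2\le2^k<2K^2$, the second entry is asymptotic to $N/2^k$. Apply Lemma 9 to the uniform distribution on the union of the $m$ largest tiles of each half. By (4),
$$F\ge\frac mT\,(2^K-2)=(1+o(1))\min\{2^K,\ 2KN\},$$
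and the last minimum is at least $U$. □

### 4.4 Which distributions over compliance types can an outcome identify?

Call $\pi_X$ *identifiable with $N$ levels* if there is $p\in\mathcal M$ such that every member of $\mathcal C(p)$ has margin $\pi_X$.

**Theorem 10** *A distribution $\pi_X$ is identifiable with some finite number of levels if and only if $\pi_X(\mathrm{AT})\,\pi_X(\mathrm{NT})=0$. The least number $N_K$ of levels that suffices for all such $\pi_X$ satisfies $N_K\sim2^{K-1}/K$. For $N\ge N_K$ we have $F(K,N)=2^K-1$.*

*Proof:* Necessity is Proposition 3. For sufficiency we may exchange the two treatments so that there are no Never Takers. Lemma 9 with $m=T$ then gives
$$N_K\le T(2^k+K)+1\sim2^{K-1}/K.$$
Taking $\pi_X$ positive on all types but NT shows that $F(K,N)=2^K-1$ for $N\ge N_K$. Theorem 5 now gives $K(2N_K-1)+1\ge2^K-1$, which is the matching lower bound. □

The proof of Proposition 3 does not use finiteness of the outcome, so a continuous outcome identifies no further distributions.

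## 5 Binary outcomes

**Theorem 11** $F(2,2)=3$, $F(3,2)=6$, *and* $F(K,2)=8$ *for all* $K\ge4$.

*Proof:* Let $Y\in\{0,1\}$. Theorem 5 gives the upper bounds for $K=2$ and $K\ge4$.

For $K=2$, take a population of types $11$, $01$ and $10$, with $Y_0=0$ for type $01$ and $Y_0=1$ for type $10$. Untreated patients have different outcomes in the two arms, so no compatible distribution has Never Takers. The other three shares then follow from $p(x\mid z)$.

For the other lower bounds we use Table 1.

| $\langle Y_0,Y_1\rangle$ | Response type | $X_1$ | $X_2$ | $X_3$ | $X_4$ |
|---|---|---|---|---|---|
| $\langle0,0\rangle$ | Never Recover (NR) | 0 | $\xi$ | 1 | 1 |
| $\langle0,1\rangle$ | Helped (HE) | $\xi$ | 1 | 0 | 1 |
| $\langle1,0\rangle$ | Hurt (HU) | $\xi$ | 0 | 1 | 0 |
| $\langle1,1\rangle$ | Always Recover (AR) | 1 | $\xi$ | 0 | 0 |

Table 1: Each row has probability $1/4$, and $\xi$ is a fair coin. There are eight compliance types, or six if arm 4 is omitted.

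Every compatible $\pi'$ satisfies
$$p(0,a\mid z)+p(1,b\mid z)=\pi'(\langle a,b\rangle)+\pi'(\langle a,1-b\rangle,X_z=0)+\pi'(\langle1-a,b\rangle,X_z=1).\tag{5}$$
The left side equals $1/4$ for HU in arm 1, for NR in arm 2, for HE and AR in arm 3, and for NR and HE in arm 4.

The first three arms therefore bound each response probability by $1/4$, so all four equal $1/4$. The last two terms of (5) then vanish in each listed case. This forces every entry 0 or 1 in the table. The laws of the four entries $\xi$ follow from $p(0,0\mid1)$, $p(1,0\mid1)$, $p(0,0\mid2)$ and $p(1,1\mid2)$. Thus $\pi'=\pi$, with or without arm 4. For $K>4$, add arms in which nobody is treated.

It remains to show that $F(3,2)\le6$. Suppose that seven types are certified. By Proposition 3 and symmetry, we may assume that they are all the types except NT. Choose $\pi\in\mathcal C(p)$ minimizing $\pi(\mathrm{AT})$, and choose $b$ with $\pi(\mathrm{AT},Y_1=b)>0$.

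No patient of type $100$ has $Y_1=b$. For suppose that some have response type $\langle a,b\rangle$. Take equal small masses of these patients and of Always Takers with $Y_1=b$. Replace them by types $110$ and $101$, both with response type $\langle a,b\rangle$. This preserves (1) and lowers $\pi(\mathrm{AT})$. The same argument applies to $010$ and $001$.

By Proposition 4, each of these three types is therefore unavoidable within one of the two response types having $Y_1=1-b$. Two of them must be unavoidable within the same response type. They are at distance two, contradicting Lemma 1. □

### 5.1 Example: Flu Data

In the influenza vaccine data analyzed by [Richardson and Robins 2010, §4.3], the vaccinated proportions in the two arms are $263/1389$ and $453/1472$. These alone imply that Never Takers make up at least $0.50$ of the population and Compliers at least $0.11$. Those authors find that the outcome adds a lower bound of $0.0005$ for Defiers. The empirical distribution thus attains $F(2,2)=3$.

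## 6 Average causal effects within compliance types

For a real-valued outcome put $\mathrm{ACE}(t)=\mathrm E[Y_1-Y_0\mid t]$. One might hope to bound this effect for an uncertified type by assuming that the type is present. One might also suspect that certifying many types requires the exact equalities used in our constructions. The next result addresses both points.

**Proposition 12** *The polytope $\mathcal M$ has full dimension $K(2N-1)$. Moreover:*

(a) *For Lebesgue almost every $p\in\mathcal M$, every type $t$ not certified by $p$, and every distribution $\nu$ on response types, some $\pi\in\mathcal C(p)$ has $\pi(t)>0$ and $\pi(\cdot\mid t)=\nu$.*

(b) *If one distribution certifies a set of types, then so does every member of a non-empty open set of strictly positive distributions.*

*Proof:* Changing a patient's treatment in one arm moves mass between the cells $(0,a)$ and $(1,b)$ of that arm alone. These moves span all directions in the product of the $K$ simplices, so $\mathcal M$ has full dimension.

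Let $\mathcal M_t$ be the polytope generated by the distributions with $\pi(t)=0$. Then $p$ certifies $t$ if and only if $p\in\mathcal M\setminus\mathcal M_t$.

For (a), discard the boundaries of the finitely many $\mathcal M_t$, which have measure zero. Let $p_{t,\nu}$ be generated by type $t$ with response law $\nu$. If $p$ is interior to $\mathcal M_t$, then for small $\epsilon>0$ we have $p=(1-\epsilon)p'+\epsilon p_{t,\nu}$ with $p'\in\mathcal M_t$. The corresponding mixture is the required $\pi$.

For (b), the distributions certifying a given set of types form a relatively open subset of $\mathcal M$. If non-empty, it meets the interior of $\mathcal M$. □

Thus for a binary outcome and almost every $p\in\mathcal M$, the sharp bounds on $\mathrm{ACE}(t)$ are $[-1,1]$ for at least $2^K-8$ types.

Say that $p$ *certifies benefit* for $t$ if $\pi(t)>0$ and $\mathrm{ACE}(t)>0$ for all $\pi\in\mathcal C(p)$.

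**Corollary 13** *Benefit is certified for at most $N(N-1)$ types, and this is attained when $K\ge2N+\lceil\log_2N\rceil$. If $N=2$, two types with certified benefit differ in exactly one arm.*

*Proof:* Apply Proposition 4 with $R=\{\langle a,b\rangle:a<b\}$. When $N=2$ this set has one element, and Lemma 1 gives the last claim. The distribution in Proposition 7 attains the bound. □

The same holds for harm. In particular, in the binary IV model no distribution certifies effects of the same sign for Compliers and Defiers.

## 7 What changes with more than two treatments?

Let $X\in[M]$, so that there are $M^K$ compliance types and $N^M$ response types. Define $F_M(K,N)$ as before. Lemmas 1 and 2 apply unchanged. For $M\ge3$ and large $K$, no outcome certifies more than an exponentially small fraction of the types.

**Theorem 14** *Let $M\ge3$. Then*
$$F_M(K,N)\le\min\{M(2^K-1)+1,\ K(MN-1)+1,\ MN^M\}.$$
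*Moreover:*

(a) $F_M(K,N)=MN^M$ *if* $K\ge N^M+MN$.

(b) *For fixed $M$ and $N\ge2^K$, $F_M(K,N)\sim M2^K$ as $K\to\infty$.*

*Proof:* The last two upper bounds follow as in Theorem 5. For the first we consider each treatment separately, as in [Richardson and Robins 2010, §3.3]. Put $B_x=\{z:X_z=x\}$. Equation (1) depends only on the laws of the $M$ pairs $\langle B_x,Y_x\rangle$. By Carathéodory's theorem, the $M$ laws of the sets $B_x$ can be reproduced using at most $M(2^K-1)+1$ compliance types. Drawing each $Y_x$ from its original law given $B_x$ then reproduces $p$.

(a) Let the response type be uniform on $[N]^M$. For each response type $r$ use an arm $z_r$. In it, patients with response type $r$ take a uniformly random treatment, and every other patient takes the first $x$ with $Y_x\ne r_x$. For each pair $x,y$ use an arm in which a patient takes $x$ if $Y_x=y$, and $x+1$ (mod $M$) otherwise. In any remaining arms everybody takes treatment 1. This gives $MN^M$ distinct compliance types.

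Every compatible $\pi'$ satisfies $\pi'(r)\le\sum_xp(x,r_x\mid z_r)=\pi(r)$, an instance of the inequalities of [Song et al. 2024]. Summing over $r$ gives equality. Hence in arm $z_r$ the cells $(x,r_x)$ contain exactly the patients with response type $r$, whose treatment law there is thus determined.

Let $E_x$ be the set of response types that first differ from $r$ at $x$. Suppose inductively that $E_1,\dots,E_{x-1}$ follow the rule in arm $z_r$. Patients observed there with $X=x$ and $Y\ne r_x$ then belong to $E_x$. Their mass is $\pi(E_x)=\pi'(E_x)$, so $E_x$ also follows the rule. The remaining arms follow their rules because the law of each $Y_x$ is determined. Hence $\pi'=\pi$.

(b) Divide the arms into $(M-1)^M$ nearly equal groups $A_h$, indexed by the vectors $h\in[M]^M$ with $h_c\ne c$ for all $c$. Call $B\subseteq[K]$ *mixed* if it contains some but not all of every group. There are $(1-o(1))2^K$ mixed sets.

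For $c\in[M]$ and mixed $B$, let $t(c,B)$ take treatment $c$ on $B$ and treatment $h_c$ on $A_h\setminus B$. For this type and $x\ne c$, the set $B_x$ meets exactly the groups with $h_c=x$, and contains no whole group. Since $M\ge3$, it misses some group and is not mixed. The types $t(c,B)$ are therefore distinct.

Let $\pi$ be uniform on these types, with $Y_x=B_x$. All the sets $B_x$ are non-empty, so all outcomes are anchored. By Lemma 2, under $\pi'$ we still have $B_x=Y_x$, and each $B_x$ has its original law.

Consider a patient under $\pi'$ with at most one mixed set. For each unmixed $B_x$ there is $c(x)\ne x$ such that $B_x$ meets exactly the groups with $h_{c(x)}=x$. No $B_x$ contains a whole group, so every group meets at least two of the patient's sets. In particular it meets an unmixed one.

We claim that for some $c$, every $B_x$ with $x\ne c$ is unmixed and has $c(x)=c$. Otherwise, for each $c$ choose $h_c\ne c$ for which this fails. The group $A_h$ would then meet no unmixed set, which proves the claim.

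Among the sets $B_x$ with $x\ne c$, only $B_{h_c}$ meets $A_h$. So $B_c$ meets every group and is mixed, and the patient has type $t(c,B_c)$.

Thus every patient has at least one mixed set. The expected number of mixed sets depends only on the laws of the $B_x$, and so equals one. Hence every patient has exactly one, and
$$\pi'(t(c,B))=\pi'(B_c=B)=\pi(t(c,B)).$$
This certifies $(1-o(1))M2^K$ types, matching the first upper bound. □

## 8 Conclusion

We have determined how many compliance types can be shown to exist under randomization and exclusion with a binary treatment. The answer is exact for binary outcomes, for sufficiently many arms, and for sufficiently many outcome levels. It is asymptotically exact whenever $K$ and $N$ both grow. The outcomes in our constructions are chosen to be as informative as possible, so an actual study may certify fewer types. The upper bounds apply to every study: with a binary outcome, adding arms never certifies more than eight types, or benefit for more than two. We have not determined $F(K,N)$ exactly for all finite $K$ and $N$, nor the behavior of $F_M$ between the two regimes of Theorem 14.
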